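# Tensor robust PCA with an underestimated rank: an Eckart–Young theorem in the $l_1$-norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized models for tensor robust principal component analysis (TRPCA), such as the TriFac model of Wang, Jin and Yang, require a rank to be chosen in advance. Their theory assumes that this rank is large enough. We ask what is computed when it is too small. The discarded components are then fitted under the entrywise $l_1$-norm, for which the Eckart–Young theorem fails in general. We prove that the theorem holds exactly for Gaussian bilinear kernels, and we identify all near-minimizers. It follows that the truncated SVD is a $(1+\varepsilon)$-optimal $l_1$ approximation of an $n\times n$ matrix with Gaussian factors, for every spectrum and for ranks up to nearly $\sqrt n$. For tensors with Gaussian factors, symmetric outliers and a spectrum that is balanced across frequencies, every global minimizer of TriFac asymptotically attains the error of the truncated t-SVD of the uncorrupted tensor. Without balance this can fail: TriFac provably creates a frequency that is absent from the signal. Constraining the average rank removes this defect.

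## 1 Introduction

Classical PCA behaves predictably when too few components are requested. By the Eckart–Young theorem, it returns the leading ones. Robust PCA [5] and its tensor version TRPCA [13] are instead designed to recover a whole low-rank tensor $\mathcal L^*$ from an observation

$$\mathcal M=\mathcal L^*+\mathcal S^*,$$

where $\mathcal S^*$ contains sparse outliers. To avoid full singular value decompositions, Wang, Jin and Yang [24] introduced the triple factorization model TriFac:

$$\begin{aligned}\min_{\mathcal P,\mathcal C,\mathcal Q,\mathcal S}\ &\|\mathcal C\|_\star+\lambda\|\mathcal S\|_1\\ \text{s.t. }\ &\mathcal P*\mathcal C*\mathcal Q^\top+\mathcal S=\mathcal M,\quad \mathcal P^\top*\mathcal P=\mathcal Q^\top*\mathcal Q=\mathcal I_r .\end{aligned}\tag{1}$$

They showed that its global minimizers solve convex TRPCA when the initialized rank $r$ is at least the tubal rank of the convex solution. Their experiments on tensors with Gaussian factors also use values of $r$ below the true rank $r^*$, and report a phase transition in the error as $r$ grows. The lower side of this transition is left unexplained. It raises the following question.

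*When $r<r^*$, does TriFac return the $r$ leading principal components of $\mathcal L^*$?*

There is reason to expect a negative answer. The $l_1$-norm is not orthogonally invariant, and $l_1$ low-rank approximation is NP-hard [7]. Moreover, the discarded part of $\mathcal L^*$ is dense, has dependent entries, and may be as large as the retained part. It cannot be treated as noise.

Our contributions are the following.

1. An Eckart–Young inequality for Gaussian kernels is proved in Theorem 1. It covers the $l_p$ losses with $1\le p<2$ and the losses induced by symmetric outliers.
2. Theorem 2 shows that truncation is $(1+\varepsilon)$-optimal in the $l_1$-norm at polynomial size. For matrices, no condition on the spectrum is needed.
3. Theorem 3 answers the question positively for balanced spectra. For the synthetic model of [24], the relative error tends to $\sqrt{1-r/r^*}$, whatever the magnitudes of the outliers.
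4. Theorem 4 gives a negative answer for unbalanced spectra at every tube length $d\ge3$. Theorem 5 gives a modified model that needs no balance.

Section 2 fixes notation and reviews related works. Section 3 formulates the model and averages out the outliers. The main theorems are proved in Sect. 4. Section 5 contains the extension and a comparison with earlier results, and Sect. 6 concludes.

## 2 Tensor SVD and related works

### 2.1 Notations and tensor SVD

The third mode of a tensor has length $d$ and is indexed by $\mathbb Z_d$. We write $|\cdot|$ for the Euclidean norm and $\Pi_W$ for the orthogonal projection onto $W$. The symbol $\operatorname{avg}$ denotes the average over all entries, or over the indices in its subscript. Scalar functions act entrywise.

**Definition 1** (*T-product* [10]) The Fourier slices of $\mathcal X$ are $\widetilde{\mathcal X}^{(q)}=\sum_t\mathcal X(:,:,t)e^{-2\pi \mathrm i qt/d}$ for $q\in\mathbb Z_d$. The t-product $\mathcal X*\mathcal Y$ multiplies corresponding Fourier slices, and $\mathcal X^\top$ takes their conjugate transposes.

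**Definition 2** (*Ranks and norms* [13]) The tubal rank, tubal nuclear norm and spectral norm are

$$r_{\rm t}(\mathcal X)=\max_q\operatorname{rank}\widetilde{\mathcal X}^{(q)},\qquad \|\mathcal X\|_\star=\frac1d\sum_q\|\widetilde{\mathcal X}^{(q)}\|_*,\qquad \|\mathcal X\|=\max_q\|\widetilde{\mathcal X}^{(q)}\|.$$

The two norms are dual, and $\|\mathcal X\|_\star\le\sqrt{r_{\rm t}(\mathcal X)}\,\|\mathcal X\|_{\rm F}$.

**Definition 3** (*Truncated t-SVD* [10]) The tensor $[\mathcal X]_r$ keeps the $r$ leading singular triplets of every Fourier slice, with conjugate slices treated consistently. It is a closest tensor of tubal rank at most $r$ in the Frobenius norm.

The *unfolding* of $\mathcal X$ is the matrix with entry $\mathcal X_{ijt}$ in row $i$ and column $(j,t)$. Its rank is at most $\sum_q\operatorname{rank}\widetilde{\mathcal X}^{(q)}$. Setting a horizontal or lateral slice to zero deletes a row or column of each Fourier slice, so it increases neither their ranks nor $\|\cdot\|_\star$. As in [24], the error measure is $\operatorname{RSE}(\mathcal L,\mathcal L^*)=\|\mathcal L-\mathcal L^*\|_{\rm F}/\|\mathcal L^*\|_{\rm F}$.

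### 2.2 Related works

Convex robust PCA recovers the entire low-rank component [5, 13]. Recent analyses of factorized $l_1$ models treat exact or overestimated ranks [8, 14]. Quantile factor analysis [6] likewise aims at the full factor space.

For worst-case $l_1$ approximation at rank $r$, Song, Woodruff and Zhong [20] obtained a $\operatorname{poly}(r\log n)$ factor. Ban et al. [3] obtained a factor $1+\varepsilon$ in time $n^{\operatorname{poly}(r/\varepsilon)}$. The closest average-case result is [21]. It attains $1+\varepsilon$ times the $l_1$-norm of the residual when the residual has i.i.d. entries, and it uses an output rank larger than $r$.

Exact solutions in $L_1$ are rare. Micchelli and Pinkus [15] found the best rank-$r$ approximation of a strictly totally positive kernel on a square, which is built from sections of the kernel. Principal components are known to be optimal for elliptical data when the loss depends on the Euclidean norm of a whole residual vector [4]. The tubal Eckart–Young theorems [10, 16] concern the Frobenius norm.

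Our main tool is localization by repeated bisection, which goes back to Payne and Weinberger [18] and was developed by Lovász and Simonovits [12], among others. Partitions into nearly $k$-dimensional convex cells come from Gromov's waist theorem [9]; see also [1] for non-isotropic Gaussian measures. Lemma 3 below is closely related to the centered Gaussian correlation inequality of Nakamura and Tsuji [17]. We prove the versions that we need.

## 3 TriFac with an underestimated rank

### 3.1 Model formulation

Let $\mathcal M\in\mathbb R^{n\times n\times d}$ and let $\lambda=1/\sqrt{nd}$, as in [24]. By the orthogonal invariance of $\|\cdot\|_\star$ [24, Lemma 1], Problem (1) is equivalent to

$$\min_{r_{\rm t}(\mathcal L)\le r}\ \|\mathcal L\|_\star+\lambda\|\mathcal M-\mathcal L\|_1. \tag{2}$$

We take $1\le r<r^*$ and use the following data model.

* The signal is $\mathcal L^*=\mathcal A*\mathcal K*\mathcal B^\top$. The factors $\mathcal A,\mathcal B\in\mathbb R^{n\times r^*\times d}$ have independent $\mathcal N(0,1)$ entries, and the core $\mathcal K\in\mathbb R^{r^*\times r^*\times d}$ is deterministic.
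* The entries of $\mathcal S^*$ are independent of $\mathcal A,\mathcal B$ and are i.i.d. copies of a symmetric variable $S$ with $\rho:=\mathbb P(S\ne0)<1/4$. No moment of $S$ is assumed finite.

Put $N=r^*d$. The choice $\mathcal K=\mathcal I/\sqrt N$ gives the synthetic model of [24], with its normalizing factor replaced by its limit and with a Bernoulli outlier support.

Let $s_l^{(q)}$ be the $l$th largest singular value of $\widetilde{\mathcal K}^{(q)}$. Let $\sigma_1\ge\dots\ge\sigma_N$ list these values over all slices.

**Definition 4** (*Balanced core*) The core is balanced at $r$ if $\min_q s_r^{(q)}\ge\max_q s_{r+1}^{(q)}>0$. It is strictly balanced if the first inequality is strict.

For a balanced core, $[\mathcal K]_r$ keeps $\sigma_1,\dots,\sigma_{rd}$. The identity core is balanced. When $d=1$, so is every core of rank greater than $r$.

Regard $g_i=\mathcal A(i,:,:)$ as a vector in $\mathbb R^N$, and let $b_{jt}\in\mathbb R^N$ be $\mathcal B(j,:,:)$ shifted cyclically by $t$. Let $\Gamma$ be the matrix of $x\mapsto x*\mathcal K$. The Fourier transform shows that its singular values are the $\sigma_i$. Writing the t-product as a convolution gives

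$$\mathcal L^*_{ijt}=\langle a_i,b_{jt}\rangle,\qquad a_i=\Gamma g_i. \tag{3}$$

The $g_i$ are i.i.d. standard Gaussian vectors. For each fixed $t$, so are the $b_{jt}$.

Except in Sect. 4.2, we fix $r^*,d,\mathcal K$ and the law of $S$, and let $n\to\infty$. Positive constants $c,C$ may depend on the fixed quantities. "With high probability" means with probability tending to one.

### 3.2 Averaging out the outliers

**Definition 5** (*Admissible loss*) A convex function $\ell:\mathbb R\to[0,\infty)$ is admissible if $\ell(x)=\int_0^\infty(1-\cos\omega x)\,\nu(\mathrm d\omega)$ for a positive measure $\nu$.

The loss $|x|^p$ with $1\le p<2$ is admissible, with $\nu$ proportional to $\omega^{-1-p}\mathrm d\omega$.

**Lemma 1** *The loss $\ell_S(x)=\mathbb E(|x+S|-|S|)$ is 1-Lipschitz and satisfies $(1-\rho)|x|\le\ell_S(x)\le|x|$. It is admissible, and its measure $\nu$ has a positive density.*

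*Proof* By symmetry, $\ell_S(x)$ is the expectation of

$$\tfrac12(|x+S|+|x-S|)-|S|=(|x|-|S|)_+ .$$

This gives convexity, the Lipschitz property and both bounds. Substituting $|y|=\frac2\pi\int_0^\infty(1-\cos\omega y)\omega^{-2}\mathrm d\omega$ into the left side gives

$$\ell_S(x)=\frac2\pi\int_0^\infty(1-\cos\omega x)\frac{\mathbb E\cos\omega S}{\omega^2}\,\mathrm d\omega .$$

Finally, $\mathbb E\cos\omega S\ge1-2\rho>0$. □

Define $G_n(\mathcal L)=\operatorname{avg}\ell_S(\mathcal L^*-\mathcal L)$, and let $G_n^{\min}$ be its minimum over $r_{\rm t}(\mathcal L)\le r$.

**Proposition 1** *For any core, with high probability every global minimizer $\hat{\mathcal L}$ of Problem (2) satisfies $G_n(\hat{\mathcal L})\le G_n^{\min}+o(1)$.*

*Proof* Write $\mathcal X=\mathcal L^*-\mathcal L$ and $\alpha=1/(\lambda n^2d)=n^{-3/2}d^{-1/2}$. Problem (2) minimizes

$$F_n(\mathcal L)=\alpha\|\mathcal L\|_\star+\operatorname{avg}(|\mathcal X+\mathcal S^*|-|\mathcal S^*|).$$

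We also use

$$\Phi_n(\mathcal L)=\operatorname{avg}\big(|\mathcal X+\mathcal S^*|-|\mathcal S^*|-\mathcal X\operatorname{sign}\mathcal S^*\big).$$

The summands of both $\Phi_n$ and $G_n$ lie between $0$ and $2|\mathcal X_{ijt}|$.

Three estimates hold with high probability. First, $\operatorname{avg}(\mathcal L^*)^2\le C$ by the law of large numbers, so $\|\mathcal L^*\|_\star\le Cn$.

Second, an $n\times n$ matrix with i.i.d. bounded centered complex entries of variance $v$ has norm $(2\sqrt v+o(1))\sqrt n$ [2, Chap. 5]. The Fourier slices of $\operatorname{sign}\mathcal S^*$ have $v=\rho d$. Since $\rho<1/4$, we get $\lambda\|\operatorname{sign}\mathcal S^*\|\le1-c$. Duality then gives, for all $\mathcal L$,

$$F_n(\mathcal L)\ge c\alpha\|\mathcal L\|_\star+\Phi_n(\mathcal L)-Cn^{-1/2}. \tag{4}$$

Third, for all $\mathcal X$ with $\|\mathcal X\|_\star\le n^2$,

$$\big|\operatorname{avg}\big(|\mathcal X+\mathcal S^*|-|\mathcal S^*|-\ell_S(\mathcal X)\big)\big|\le n^{-3/2}(\log n)^2(\|\mathcal X\|_\star+n). \tag{5}$$

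To see this, note that $x\mapsto|x+s|-|s|$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction [11, Lemma 6.3, Theorem 4.12] bound the expected supremum of the left side over $\|\mathcal X\|_\star\le R$ by

$$4R\,\mathbb E\|\mathcal E\|/(n^2d)\le CRn^{-3/2},$$

where $\mathcal E$ is a tensor of independent signs. Markov's inequality and a union bound over the $O(\log n)$ dyadic radii between $n$ and $2n^2$ give (5).

Next we describe a trimming operation. Let $\mathcal L$ be feasible with $\operatorname{avg}|\mathcal L|\le C\log^2n$. Choose an Auerbach basis $(v^l)$ of the row space of its unfolding for the norm $\operatorname{avg}_{jt}|\cdot|$. Thus

$$\mathcal L_{ijt}=\sum_lu_{il}v^l_{jt},\qquad \operatorname{avg}_{jt}|v^l_{jt}|=1,\qquad |u_{il}|\le\operatorname{avg}_{jt}|\mathcal L_{ijt}| .$$

Set to zero the horizontal slices with $\operatorname{avg}_{jt}|\mathcal L_{ijt}|>n^{1/10}$ and the lateral slices with $\sum_{l,t}|v^l_{jt}|>n^{1/10}$. The resulting tensor $\mathcal L'$ is feasible and has entries bounded by $n^{1/5}$. Hence $\|\mathcal L'\|_\star\le Cn^{6/5}$.

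By Markov's inequality, at most a fraction $Cn^{-1/10}\log^2n$ of the entries has changed. By Cauchy–Schwarz, trimming therefore increases $G_n$ and $\Phi_n$ by at most $O(n^{-1/21})$. By (5) and the bound on $\|\operatorname{sign}\mathcal S^*\|$, the three values $F_n(\mathcal L')$, $\Phi_n(\mathcal L')$ and $G_n(\mathcal L')$ agree up to $O(n^{-1/4})$.

A minimizer of $G_n$ has $\operatorname{avg}|\mathcal L|\le C$, by Lemma 1 and comparison with zero. Trimming it gives

$$F_n(\hat{\mathcal L})\le G_n^{\min}+O(n^{-1/21})\le C. \tag{6}$$

Now (4) gives $\|\hat{\mathcal L}\|_\star\le Cn^{3/2}$, and then (5) and Lemma 1 give $\operatorname{avg}|\hat{\mathcal L}|\le C\log^2n$. We may thus trim $\hat{\mathcal L}$, which shows that $\Phi_n(\hat{\mathcal L})\ge G_n^{\min}-O(n^{-1/21})$.

Combining this with (4) and (6) yields $\|\hat{\mathcal L}\|_\star\le Cn^{3/2-1/21}$. A last use of (5) gives $G_n(\hat{\mathcal L})\le F_n(\hat{\mathcal L})+o(1)$, and (6) finishes the proof. □

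## 4 Theoretical analysis

We first solve the population version of the problem of minimizing $G_n$. We then transfer the solution to finite tensors.

### 4.1 An Eckart–Young inequality for Gaussian kernels

Let $a\in\mathbb R^N$ be a centered Gaussian vector with covariance eigenvalues $\sigma_1^2\ge\dots\ge\sigma_N^2$, and let $b\sim\mathcal N(0,I_N)$. Fix $1\le k<N$ with $\sigma_{k+1}>0$. A *leading subspace* is the span of orthonormal eigenvectors belonging to $\sigma_1^2,\dots,\sigma_k^2$.

A *rank-$k$ pair* consists of integrable random vectors $u,v\in\mathbb R^k$ such that $(a,u)$ is independent of $(b,v)$. In particular, $u$ and $v$ may be arbitrary integrable nonlinear functions of $a$ and $b$, respectively. With independent standard normal variables $\gamma_i,\gamma_i'$, put

$$e_k(\ell)=\mathbb E\,\ell\Big(\sum_{i>k}\sigma_i\gamma_i\gamma_i'\Big).$$

**Theorem 1** (Eckart–Young inequality) *The following statements hold.*

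(I) *For every admissible loss and every rank-$k$ pair,*

$$\mathbb E\,\ell(\langle a,b\rangle-\langle u,v\rangle)\ge e_k(\ell). \tag{7}$$

*Equality holds when $\langle u,v\rangle=\langle a,\Pi_Wb\rangle$ for a leading subspace $W$.*

(II) *Let $\ell=\ell_S$. Let $(u_n,v_n)$ be rank-$k$ pairs, possibly on different probability spaces, for which the left side of (7) tends to $e_k(\ell)$. Along a subsequence, there are a leading subspace $W$ and linear isomorphisms $Y_n:W\to\mathbb R^k$ such that*

$$\mathbb E|Y_n^{-1}u_n-\Pi_Wa|+\mathbb E|Y_n^\top v_n-\Pi_Wb|\to0 .$$

The idea is to cut the space into convex cells on each of which $u$ has mean zero. Averaging over a cell removes the approximant. If the cells are nearly $k$-dimensional, the averaging removes no more of $a$ than its $k$ largest coordinates. Two lemmas make this precise.

**Lemma 2** (Localization) *Let $z\in\mathbb R^N$ be a nondegenerate Gaussian vector, and let $u\in\mathbb R^k$ be integrable with $\mathbb Eu=0$. For each $\varepsilon>0$ there is a finite partition of $\mathbb R^N$, up to null sets, into open convex cells $\Omega$ such that*

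$$\mathbb E[u\mid z\in\Omega]=0\ \text{ for all }\Omega,\qquad \sum_\Omega\mathbb P(z\in\Omega)\,\mu_\Omega\le\varepsilon .$$

*Here $\mu_\Omega$ is the $(k+1)$th largest eigenvalue of $\operatorname{Cov}(z\mid z\in\Omega)$.*

*Proof* Start with $\mathfrak F_0=\{\mathbb R^N\}$. Given $\Omega\in\mathfrak F_p$, let $m_\Omega$ be the conditional mean of $z$, and take the span of $k+1$ leading eigenvectors of the conditional covariance. On the unit sphere of this span, the map

$$\theta\mapsto\mathbb E\big[u\,\mathbf 1(z\in\Omega)\operatorname{sign}\langle\theta,z-m_\Omega\rangle\big]\in\mathbb R^k$$

is odd. It is continuous by dominated convergence, so the Borsuk–Ulam theorem gives a zero $\theta_\Omega$. Cut $\Omega$ by the hyperplane through $m_\Omega$ with normal $\theta_\Omega$. The integrals of $u$ over the two halves have zero sum and zero difference, so both vanish. Cutting every cell in this way defines $\mathfrak F_{p+1}$.

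Let $m_p$ be the conditional mean of $z$ given its cell in $\mathfrak F_p$. On each such cell put $X_p=\langle\theta_\Omega,z-m_\Omega\rangle$. The sign of $X_p$ is constant on the cells of $\mathfrak F_{p+1}$, so

$$\mathbb E|X_p|=\mathbb E\big|\mathbb E[X_p\mid\mathfrak F_{p+1}]\big|\le\mathbb E|m_{p+1}-m_p| .$$

This tends to zero because $(m_p)$ is an $L_2$-bounded martingale. Since $\mathbb EX_p^4\le16\,\mathbb E|z|^4$, Hölder's inequality gives $\mathbb EX_p^2\to0$. The choice of $\theta_\Omega$ ensures $\mathbb E[X_p^2\mid z\in\Omega]\ge\mu_\Omega$. Hence $\mathfrak F_p$ works for large $p$. □

**Lemma 3** *Let $\xi\in\mathbb R^k$ have mean zero and density $\exp(-|x|^2/(2\sigma^2)-\varphi(x))$, where $\varphi:\mathbb R^k\to(-\infty,\infty]$ is convex. For all $\beta>0$ and $y\in\mathbb R^k$,*

$$\mathbb E\exp\big(-\beta|\xi|^2/2-\langle y,\xi\rangle\big)\ge(1+\beta\sigma^2)^{-k/2}.$$

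*Proof* Put $\tau=(1+\beta\sigma^2)^{-1/2}$. The mean $0$ is interior to the domain of $\varphi$, so $\varphi$ has a subgradient $w$ there. On the domain,

$$\varphi(\tau x)\le\tau\varphi(x)+(1-\tau)\varphi(0)\le\varphi(x)-(1-\tau)\langle w,x\rangle .$$

After the substitution $x\mapsto\tau x$, the expectation in the lemma equals

$$\tau^k\int e^{-|x|^2/(2\sigma^2)-\varphi(\tau x)-\tau\langle y,x\rangle}\,\mathrm dx\ \ge\ \tau^k\,\mathbb E\,e^{\langle(1-\tau)w-\tau y,\ \xi\rangle}\ \ge\ \tau^k .$$

The last step is Jensen's inequality. □

**Proof of Theorem 1(I)** Work in an eigenbasis and delete the coordinates with $\sigma_i=0$, so that $\sigma_N>0$. Multiply $(a,u)$ by an independent random sign. Since $\ell$ is even, neither assertion of the theorem is affected, and now $\mathbb Eu=0$.

We first cap the large variances. Put $\bar\sigma_i=\min(\sigma_i,\sigma_k)$ and $\pi_i=\bar\sigma_i^2/\sigma_i^2$. Using fresh independent standard normal variables, define

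$$z_i=\pi_ia_i+\bar\sigma_i\sqrt{1-\pi_i}\,\gamma_i,$$

where $a_i$ here denotes a coordinate of $a$. Then $\operatorname{Var}z_i=\operatorname{Cov}(a_i,z_i)=\bar\sigma_i^2$, so $\mathbb E[a\mid z]=z$.

Apply Lemma 2 to $(z,u)$. Let $\mathfrak F$ be the $\sigma$-field generated by the cell containing $z$, and put $m=\mathbb E[z\mid\mathfrak F]=\mathbb E[a\mid\mathfrak F]$. Define

$$h(s)=\mathbb E\,\ell(s\gamma_1)=\int_0^\infty(1-e^{-\omega^2s^2/2})\,\nu(\mathrm d\omega),\qquad R=\Big(\sum_{i>k}\sigma_i^2\gamma_i^2\Big)^{1/2}. \tag{8}$$

Then $e_k(\ell)=\mathbb Eh(R)$. Given $\mathfrak F$ and $(b,v)$, the mean of $\langle a,b\rangle-\langle u,v\rangle$ is $\langle m,b\rangle$. Jensen's inequality gives

$$J:=\mathbb E\big[\ell(\langle a,b\rangle-\langle u,v\rangle)\mid\mathfrak F\big]\ge h(|m|). \tag{9}$$

On each cell write $z=m+\xi+\eta$, where $\xi$ is the projection of $z-m$ onto $k$ leading eigenvectors of the conditional covariance. Lemma 2 gives $\mathbb E|\eta|\le\sqrt{N\varepsilon}$.

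The cell is convex and $\bar\sigma_i\le\sigma_k$. Hence the conditional density of $z-m$ is $e^{-|x|^2/(2\sigma_k^2)}$ times a log-concave function. Marginals of log-concave functions are log-concave [19], so $\xi$ satisfies the hypothesis of Lemma 3 with $\sigma=\sigma_k$. Since $e^{-\beta|x|^2/2}$ is $\sqrt\beta$-Lipschitz, expanding $|m+\xi|^2$ and applying Lemma 3 yields

$$\mathbb E[e^{-\beta|z|^2/2}\mid\mathfrak F]\ge(1+\beta\sigma_k^2)^{-k/2}e^{-\beta|m|^2/2}-\sqrt\beta\,\mathbb E[|\eta|\mid\mathfrak F].$$

The expectation of the left side is exactly $(1+\beta\sigma_k^2)^{-k/2}\,\mathbb Ee^{-\beta R^2/2}$. Therefore, for every $\beta>0$,

$$\mathbb Ee^{-\beta|m|^2/2}\le\mathbb Ee^{-\beta R^2/2}+(1+\beta\sigma_k^2)^{k/2}\sqrt{\beta N\varepsilon}. \tag{10}$$

By (8), (10) and Fatou's lemma,

$$\liminf_{\varepsilon\to0}\mathbb Eh(|m|)\ge\mathbb Eh(R).$$

Together with (9), this proves (7). The equality statement follows from the definition of $e_k$. □

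**Proof of Theorem 1(II)** Keep the reductions above. Apply the construction to $(u_n,v_n)$ with $\varepsilon=1/n$, obtaining $J_n$ and $m_n$. Since $\mathbb EJ_n\to e_k(\ell)$, we have

$$\mathbb E|J_n-h(|m_n|)|\to0,\qquad \mathbb Eh(|m_n|)\to\mathbb Eh(R). \tag{11}$$

*Step 1: the law of $|m_n|$.* The variables $|m_n|$ are bounded in $L_2$. Along a subsequence they converge in law to some $R'$. Since $h(s)\le s$, uniform integrability and (11) give $\mathbb Eh(R')=\mathbb Eh(R)$.

By (10), the continuous function $\mathbb Ee^{-\omega^2R^2/2}-\mathbb Ee^{-\omega^2R'^2/2}$ is nonnegative. Its $\nu$-integral is zero, and $\nu$ has a positive density, so it vanishes identically. By uniqueness of Laplace transforms, $R'$ has the law of $R$.

*Step 2: the span of $v_n$ nearly contains $k$ linear forms.* Consider the seminorms

$$\delta_n(x)=\inf_{y\in\mathbb R^k}\mathbb E|\langle x,b\rangle-\langle y,v_n\rangle|\le|x| .$$

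Along a further subsequence they converge uniformly on the unit ball to a seminorm $\delta$. Fix $\kappa>0$ and let $E_n=\{|m_n|<\kappa\}$. Using $\ell(x)\ge|x|/2$ and (11), we get

$$\mathbb E[\delta(a)\mathbf 1_{E_n}]\le2\,\mathbb E[J_n\mathbf 1_{E_n}]+o(1)\le2\kappa\,\mathbb P(E_n)+o(1).$$

Markov's inequality and Step 1 now give

$$\mathbb P(\delta(a)\le4\kappa)\ge\tfrac12\,\mathbb P(R<\kappa).$$

As $\kappa\to0$, the left side is $O(\kappa^{N-\dim\ker\delta})$, while the right side is at least $c\kappa^{N-k}$. Hence $\dim\ker\delta\ge k$.

Choose a $k$-dimensional subspace $W\subset\ker\delta$. By treating a basis of $W$, we obtain linear maps $Y_n:W\to\mathbb R^k$ with

$$\mathbb E|\langle x,b\rangle-\langle Y_nx,v_n\rangle|\le o(1)|x|\qquad(x\in W). \tag{12}$$

Since $\mathbb E|\langle x,b\rangle|=\sqrt{2/\pi}\,|x|$, these maps are bijective for large $n$. Also, (12) gives $\mathbb E|Y_n^\top v_n-\Pi_Wb|\to0$.

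*Step 3: identification of $W$ and $u_n$.* Put $x_n=Y_n^{-1}u_n\in W$. By independence and (12),

$$\mathbb E|\langle u_n,v_n\rangle-\langle x_n,b\rangle|\le o(1)\,\mathbb E|x_n| .$$

The quantities $\mathbb E|\langle u_n,v_n\rangle|$ are bounded, so $\mathbb E|x_n|$ is bounded too. As $\ell$ is Lipschitz, it follows that $\mathbb Eh(|a-x_n|)\to e_k(\ell)$.

The function $h$ is convex, with $h(0)=0$ and $h(s)\ge cs$. Consequently,

$$\mathbb Eh(|a-x_n|)\ge\mathbb Eh(|a-\Pi_Wa|)+c\,\mathbb E\big(|a-x_n|-|a-\Pi_Wa|\big), \tag{13}$$

and the last term is nonnegative. By Cauchy interlacing, the covariance eigenvalues of $a-\Pi_Wa$ on $W^\perp$ dominate $\sigma_{k+1}^2,\dots,\sigma_N^2$. The first term on the right of (13) thus exceeds $e_k(\ell)$ unless the two lists coincide. They must therefore coincide, and the equality case of Ky Fan's principle shows that $W$ is a leading subspace.

The last term of (13) then tends to zero. Finally,

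$$|x_n-\Pi_Wa|^2=\big(|a-x_n|-|a-\Pi_Wa|\big)\big(|a-x_n|+|a-\Pi_Wa|\big),$$

so Cauchy–Schwarz gives $\mathbb E|x_n-\Pi_Wa|\to0$. □

### 4.2 Near-optimality of truncation in the $l_1$-norm

In this subsection the constants are absolute, and $N=r^*d$ may grow with $n$.

**Theorem 2** (Truncation is nearly $l_1$-optimal) *Let $0<\varepsilon<1/2$ and $n\ge C\varepsilon^{-4}N^2\log^2(N/\varepsilon)$. With probability at least $1-e^{-c\varepsilon^2n}$, simultaneously for all $r<r^*$ and all cores balanced at $r$,*

$$\|\mathcal L^*-[\mathcal L^*]_r\|_1\le(1+\varepsilon)\min_{r_{\rm t}(\mathcal L)\le r}\|\mathcal L^*-\mathcal L\|_1 .$$

For matrices, this covers every spectrum, with no dependence on gaps or condition numbers. The proof uses a uniform law of large numbers. Let $\mathfrak S$ be the class of seminorms $\delta(x)=\operatorname{dist}_{L_1}(Tx,V)$ on $\mathbb R^N$, where $T$ is a linear map into any $L_1$ space and $V$ is a subspace of dimension at most $N$.

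**Lemma 4** *Let $n$ be as in Theorem 2, and let $g,g_1,\dots,g_n$ be i.i.d. $\mathcal N(0,I_N)$. With probability at least $1-e^{-c\varepsilon^2n}$, every $\delta\in\mathfrak S$ satisfies*

$$|\operatorname{avg}_i\delta(g_i)-\mathbb E\delta(g)|\le\varepsilon\,\mathbb E\delta(g).$$

*Proof* It suffices to obtain error $C\varepsilon$. By Talagrand's theorem [22], every subspace of $L_1$ of dimension at most $2N$ embeds with distortion $1+\varepsilon$ into $l_1^m$, where $m\le C\varepsilon^{-2}N\log N$. We may therefore assume

$$\delta(x)=\min_y\|Px-Qy\|_1,\qquad P\in\mathbb R^{m\times N},\quad Q\in\mathbb R^{m\times k},\quad k\le N .$$

Normalize $\mathbb E\delta(g)=1$; the zero seminorm needs no argument. Any linear form $\langle w,\cdot\rangle$ dominated by $\delta$ has $\sqrt{2/\pi}\,|w|\le1$. Hence $\delta(x)\le2|x|$.

Adding vectors from the range of $Q$ to the columns of $P$ does not change $\delta$. So we may assume that these columns have $l_1$-norm at most $2$. We may also take the columns of $Q$ to be an Auerbach basis of its range. An optimal $y$ then satisfies

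$$\|y\|_\infty\le\|Qy\|_1\le2\|Px\|_1\le4\|x\|_1 .$$

If two such normalized pairs $(P,Q)$ have corresponding columns within $l_1$-distance $\eta$, their seminorms differ by at most $5N\eta\|x\|_1$. Take $\eta=\varepsilon/(10N^2)$. For each $k$, a volume bound gives an $\eta$-net consisting of at most $(5/\eta)^{2Nm}$ normalized pairs.

For each net point, $\operatorname{avg}_i\delta(g_i)$ is a $2/\sqrt n$-Lipschitz function of the sample. By Gaussian concentration [11], it differs from $1$ by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2n/8}$. Similarly, $\operatorname{avg}_i\|g_i\|_1\le2N$ except with probability $e^{-n/2}$. A union bound completes the proof, since $\varepsilon^2n\ge CNm\log(N/\varepsilon)$. □

**Proof of Theorem 2** Apply Lemma 4 to $(g_i)$ and to each of the $d$ samples $(b_{jt})_j$. Put $k=rd$ and $e_k=e_k(|\cdot|)$.

A feasible tensor has the form $\mathcal L_{ijt}=\langle u_i,v_{jt}\rangle$ with vectors in $\mathbb R^k$. Define

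$$\delta(x)=\min_y\operatorname{avg}_{jt}|\langle\Gamma x,b_{jt}\rangle-\langle y,v_{jt}\rangle|,$$

and let $u(x)$ be the minimizer of least norm. It is measurable and grows at most linearly. Next define

$$\delta'(x)=\min_y\mathbb E|\langle\Gamma g,x\rangle-\langle u(g),y\rangle|,$$

with least-norm minimizer $v(x)$. Both seminorms belong to $\mathfrak S$. Using Lemma 4 twice and then Theorem 1(I),

$$\begin{aligned}\operatorname{avg}|\mathcal L^*-\mathcal L|&\ge\operatorname{avg}_i\delta(g_i)\ge(1-\varepsilon)\,\mathbb E\delta(g)\\&\ge(1-\varepsilon)\operatorname{avg}_{jt}\delta'(b_{jt})\\&\ge(1-\varepsilon)^2\,\mathbb E|\langle\Gamma g,b\rangle-\langle u(g),v(b)\rangle|\ge(1-\varepsilon)^2e_k .\end{aligned}$$

For the upper bound, take the polar decompositions $\widetilde{\mathcal A}^{(q)}=\sqrt{nd}\,U_qH_q$ and $\widetilde{\mathcal B}^{(q)}=\sqrt{nd}\,U_q'H_q'$. The singular value bounds for Gaussian matrices [23] give $\|H_q-I\|,\|H'_q-I\|\le\varepsilon$ for all $q$, with the required probability. Moreover,

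$$\widetilde{\mathcal L^*}^{(q)}=nd\,U_q\big(H_q\widetilde{\mathcal K}^{(q)}H_q'\big)U_q'^{\mathsf H}. \tag{14}$$

It follows that $\mathcal L^*-[\mathcal L^*]_r=\mathcal A*\mathcal D*\mathcal B^\top$ for a real core $\mathcal D$. Its Fourier slices have rank at most $r^*-r$, and the $l$th singular value of $\widetilde{\mathcal D}^{(q)}$ is at most $(1+C\varepsilon)s_{r+l}^{(q)}$. By balance, the numbers $s_{r+l}^{(q)}$ are exactly $\sigma_{k+1},\dots,\sigma_N$.

Let $\Delta$ be the matrix of $x\mapsto x*\mathcal D$. Two applications of Lemma 4 with $V=\{0\}$ give

$$\operatorname{avg}|\mathcal L^*-[\mathcal L^*]_r|\le(1+\varepsilon)^2\sqrt{2/\pi}\;\mathbb E|\Delta g|\le(1+C\varepsilon)e_k .$$

Rescaling $\varepsilon$ proves the theorem. □

### 4.3 Minimizers of TriFac for balanced cores

We return to fixed $r^*$ and $d$, with outliers present.

**Theorem 3** (TriFac computes principal components) *Let $\mathcal K$ be balanced at $r$. The following limits hold in probability, uniformly over the global minimizers $\hat{\mathcal L}$ of Problem (2).*

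(I) *Both $\operatorname{RSE}(\hat{\mathcal L},\mathcal L^*)$ and $\operatorname{RSE}([\mathcal L^*]_r,\mathcal L^*)$ tend to*

$$\Big(\sum_{i>rd}\sigma_i^2\Big/\sum_{i}\sigma_i^2\Big)^{1/2}.$$

*For $\mathcal K=\mathcal I/\sqrt N$, this limit is $\sqrt{1-r/r^*}$.*

(II) *If $\mathcal K$ is strictly balanced, then $\|\hat{\mathcal L}-[\mathcal L^*]_r\|_{\rm F}/\|\mathcal L^*\|_{\rm F}\to0$.*

Thus TriFac asymptotically matches the best approximation of tubal rank $r$ that could be computed from the uncorrupted tensor. The next lemma transfers Theorem 1 to $G_n$. From now on, $e_k=e_k(\ell_S)$.

**Lemma 5** *Fix a realization for which the empirical laws of $(a_i)$ and $(b_{jt})$ converge to their Gaussian laws in the quadratic Wasserstein distance. Let $\sigma_{k+1}>0$, and let $\mathcal L_n$ have unfoldings of rank at most $k$. Then $\liminf G_n(\mathcal L_n)\ge e_k$.*

*If $G_n(\mathcal L_n)\to e_k$, then along a subsequence there are a leading subspace $W$ and vectors $u_i,v_{jt}\in W$ such that $(\mathcal L_n)_{ijt}=\langle u_i,v_{jt}\rangle$ and*

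$$\operatorname{avg}_i|u_i-\Pi_Wa_i|+\operatorname{avg}_{jt}|v_{jt}-\Pi_Wb_{jt}|\to0 . \tag{15}$$

*Proof* Couple a uniform index $I$ with $a$ so that $\mathbb E|a-a_I|^2\to0$. Independently, couple a uniform pair $(J,T)$ with $b$ in the same way. Factor $(\mathcal L_n)_{ijt}=\langle u_i,v_{jt}\rangle$ in $\mathbb R^k$. Then $(u_I,v_{JT})$ is a rank-$k$ pair. Since $\ell_S$ is 1-Lipschitz, its loss in (7) differs from $G_n(\mathcal L_n)$ by at most

$$\mathbb E|\langle a,b\rangle-\langle a_I,b_{JT}\rangle|\to0 .$$

Apply Theorem 1. For the second statement, replace $u_i,v_{jt}$ by $Y_n^{-1}u_i,Y_n^\top v_{jt}$. □

**Proof of Theorem 3** Put $k=rd$ and $\mathcal L^\circ=\mathcal A*[\mathcal K]_r*\mathcal B^\top$. By balance and (3), applied to the core $\mathcal K-[\mathcal K]_r$, the variable $G_n(\mathcal L^\circ)$ has mean $e_k$. Its variance is $O(1/n)$, because entries with different $i$ and different $j$ are independent. Hence $G_n^{\min}\le e_k+o(1)$ with high probability.

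Let $\zeta_{ijt}=1$ if $\mathcal S^*_{ijt}=0$, and $\zeta_{ijt}=-1$ otherwise. With high probability, for all indices and all $x$ in the range of $\Gamma$,

$$\operatorname{avg}_{jt}\zeta_{ijt}|\langle x,b_{jt}\rangle|\ge c|x|,\qquad \operatorname{avg}_i\zeta_{ijt}|\langle x,a_i\rangle|\ge c|x| . \tag{16}$$

Indeed, condition on $\mathcal A,\mathcal B$. Since $\mathbb E\zeta_{ijt}=1-2\rho>0$, the law of large numbers bounds the conditional means away from zero on the unit sphere. Hoeffding's inequality gives failure probability $e^{-cn}$ for each index and each unit $x$. The averages are $C$-Lipschitz in $x$, so a fixed finite net and a union bound prove (16).

Every subsequence has a further subsequence along which, almost surely, these estimates and Proposition 1 hold eventually. We may also require the convergence of the empirical laws in Lemma 5, of their moments up to order four, and of $H_q,H_q'$ to $I$. Fix such a realization and any sequence of minimizers. It suffices to prove the claimed limits along a further subsequence.

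Proposition 1 and Lemma 5 give $G_n(\hat{\mathcal L})\to e_k$. They also give a factorization of $\hat{\mathcal L}$ satisfying (15). With $\mathcal L^W_{ijt}=\langle a_i,\Pi_Wb_{jt}\rangle$, we obtain

$$\operatorname{avg}|\hat{\mathcal L}-\mathcal L^W|\to0. \tag{17}$$

It remains to upgrade (17) to mean-square convergence. Setting a horizontal or lateral slice of $\hat{\mathcal L}$ to zero is feasible and does not increase $\|\cdot\|_\star$. By optimality, the sum of $|\mathcal M-\hat{\mathcal L}|-|\mathcal M|$ over that slice is at most zero. Entrywise, this quantity is at least $\zeta|\hat{\mathcal L}|-2|\mathcal L^*|$. For the $i$th horizontal slice, (15) and (16) therefore give

$$(c-o(1))|u_i|\le\operatorname{avg}_{jt}\zeta_{ijt}|\langle u_i,v_{jt}\rangle|\le2\operatorname{avg}_{jt}|\mathcal L^*_{ijt}|\le C|a_i| .$$

The same argument for the $j$th lateral slice gives $\sum_t|v_{jt}|\le C\sum_t|b_{jt}|$. Hence $\operatorname{avg}(\hat{\mathcal L}-\mathcal L^W)^4\le C$. By (17) and Hölder's inequality, $\operatorname{avg}(\hat{\mathcal L}-\mathcal L^W)^2\to0$.

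Convergence of the empirical second moments gives

$$\operatorname{avg}(\mathcal L^*)^2\to\sum_i\sigma_i^2,\qquad \operatorname{avg}(\mathcal L^*-\mathcal L^W)^2\to\sum_{i>k}\sigma_i^2 .$$

This proves (I) for $\hat{\mathcal L}$, and (14) proves it for $[\mathcal L^*]_r$.

Under strict balance, $W$ is unique and $\mathcal L^W=\mathcal L^\circ$. Rank-$r$ truncation is continuous at each $\widetilde{\mathcal K}^{(q)}$, so (14) gives $\|[\mathcal L^*]_r-\mathcal L^\circ\|_{\rm F}=o(n)$. This proves (II). □

### 4.4 Spurious frequencies for unbalanced cores

The Frobenius norm treats each frequency separately, so truncation is Frobenius-optimal without any balance. The $l_1$-norm couples the frequencies. Unused rank at one frequency can then be spent on the residual of the others.

**Theorem 4** (TriFac creates a frequency) *Let $d\ge3$ and $\widetilde{\mathcal K}^{(0)}=0$, so that every tube of $\mathcal L^*$ sums to zero. Suppose that the other Fourier slices all have rank greater than $r$, and that $\min_{q\ne0}s_r^{(q)}\ge\max_{q\ne0}s_{r+1}^{(q)}$. There is $c>0$ such that, with high probability, every global minimizer of Problem (2) satisfies*

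$$\operatorname{avg}_{ij}\Big|\sum_t\hat{\mathcal L}_{ijt}\Big|\ge c,\qquad \operatorname{RSE}(\hat{\mathcal L},\mathcal L^*)\ge\operatorname{RSE}([\mathcal L^*]_r,\mathcal L^*)+c .$$

The hypotheses hold if one merely centers each tube of the signal with core $\mathcal I/\sqrt N$. The conclusion holds even when there are no outliers.

*Proof* Put $k=r(d-1)$ and $\mathcal L^\circ=\mathcal A*[\mathcal K]_r*\mathcal B^\top$. Let $Z\in\mathbb R^d$ be the $(1,1)$ tube of $\mathcal L^*-\mathcal L^\circ$. It is a function of the independent vectors $g_1$ and $b_{10}$, and $\mathbb E\ell_S(Z_t)=e_k$ for each $t$.

The Fourier slices of $\mathcal K-[\mathcal K]_r$ are nonzero exactly when $q\ne0$. Hence, for almost every $b_{10}$, the linear map $g_1\mapsto Z$ is onto the hyperplane $\sum_tZ_t=0$. In particular, the $Z_t$ have no atoms, and with positive probability exactly one of them is positive.

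Outside a countable set, $\ell_S'(x)=\operatorname{sign}(x)\,\mathbb P(|S|<|x|)$. On the event just described,

$$D:=\sum_t\ell_S'(Z_t)\le1-(d-1)(1-\rho)<0 .$$

Thus the bounded variable $D$ is not almost surely zero. Measurable rectangles determine finite signed measures, so there are indicator functions $f_1,f_2$ with $\mathbb E[Df_1(g_1)f_2(b_{10})]\ne0$. By dominated convergence, the function

$$\psi(s)=\frac1d\sum_t\mathbb E\,\ell_S\big(Z_t-sf_1(g_1)f_2(b_{10})\big)$$

has $\psi(0)=e_k$ and $\psi'(0)\ne0$. Choose $s$ with $\psi(s)<e_k$.

Add $sf_1(g_i)f_2(b_{j0})$ to every entry of the $(i,j)$ tube of $\mathcal L^\circ$. This changes only the zero Fourier slice, whose rank becomes at most one. The new tensor is feasible, and its value of $G_n$ tends to $\psi(s)$ in probability. By Proposition 1, $G_n(\hat{\mathcal L})\le e_k-c$ with high probability.

Let $\hat{\mathcal L}^{\rm c}$ be $\hat{\mathcal L}$ with its tube means removed. Its unfolding has rank at most $k$, so Lemma 5 gives $G_n(\hat{\mathcal L}^{\rm c})\ge e_k-o(1)$. Since $\ell_S$ is 1-Lipschitz,

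$$\operatorname{avg}|\hat{\mathcal L}-\hat{\mathcal L}^{\rm c}|\ge c-o(1),$$

which proves the first claim. Constant tubes are orthogonal to centered tubes. Therefore

$$\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2=\|\hat{\mathcal L}^{\rm c}-\mathcal L^*\|_{\rm F}^2+\|\hat{\mathcal L}-\hat{\mathcal L}^{\rm c}\|_{\rm F}^2\ge\|[\mathcal L^*]_r-\mathcal L^*\|_{\rm F}^2+cn^2 .$$

As $\|\mathcal L^*\|_{\rm F}^2\le Cn^2$, the second claim follows. □

## 5 Extensions and differences with prior works

### 5.1 Extension to the average rank

The defect in Theorem 4 comes from assigning the same rank to every frequency. Consider instead

$$\min_{\mathcal L}\ \|\mathcal L\|_\star+\lambda\|\mathcal M-\mathcal L\|_1\quad\text{s.t.}\quad\sum_q\operatorname{rank}\widetilde{\mathcal L}^{(q)}\le k, \tag{18}$$

which bounds the average rank by $k/d$.

**Theorem 5** *Let $\mathcal K$ be any core with $\sigma_k>\sigma_{k+1}>0$. Let $\mathcal K_{(k)}$ keep its $k$ largest singular values over all Fourier slices. Uniformly over the global minimizers of Problem (18),*

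$$\|\hat{\mathcal L}-\mathcal A*\mathcal K_{(k)}*\mathcal B^\top\|_{\rm F}/\|\mathcal L^*\|_{\rm F}\to0\quad\text{in probability.}$$

*Proof* The strict gap keeps conjugate pairs together, so $\mathcal L^\circ=\mathcal A*\mathcal K_{(k)}*\mathcal B^\top$ is real and feasible. As before, $G_n(\mathcal L^\circ)\to e_k$.

The feasible set is closed and is preserved by setting slices to zero. Its members have tubal rank and unfolding rank at most $k$. These are the only properties of the feasible set used in Proposition 1 and in the proof that $\operatorname{avg}(\hat{\mathcal L}-\mathcal L^W)^2\to0$ in Theorem 3. The gap makes $W$ unique, and $\mathcal L^W=\mathcal L^\circ$. □

### 5.2 Differences with prior works

First, the results in [8, 14, 24] concern ranks large enough to represent the target. Theorems 3 and 4 describe all global minimizers when this is impossible.

Second, in contrast to [21], the residual here has strongly dependent entries and the output rank is not enlarged. On the Gaussian factor model, Theorem 2 obtains from one SVD the accuracy for which the general algorithm of [3] takes time $n^{\operatorname{poly}(r/\varepsilon)}$. Compared with [15], Theorem 1 solves a multivariate $L_1$ problem without total positivity.

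Third, unlike the recovery guarantees of [5, 13], our conclusions do not follow from incoherence. They fail even for factors with independent random signs. Take

$$L^*_{ij}=a_{i1}b_{j1}+\sigma a_{i2}b_{j2},\qquad 0<\sigma<1,$$

with such factors. After sign changes and permutations, $L^*$ consists of four asymptotically equal constant blocks, with values $1+\sigma$ on the diagonal and $1-\sigma$ off it. The rank-one truncated SVD has mean absolute error $\sigma+o(1)$. Replacing one diagonal block by the value $(1-\sigma)^2/(1+\sigma)$ also gives a rank-one matrix, and its mean absolute error is only $\sigma/(1+\sigma)+o(1)$.

## 6 Conclusion

For Gaussian factors, principal components remain optimal under the entrywise $l_1$ loss, even against nonlinear factorizations and in the presence of symmetric outliers. With an underestimated rank, TriFac therefore matches the truncated t-SVD when the spectrum is balanced across frequencies. It can create spurious frequencies otherwise, and an average-rank constraint prevents this.

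The results on TriFac concern global minimizers with $r^*$ and $d$ fixed. We have not shown that the augmented Lagrangian algorithm of [24] reaches these minimizers. It also remains open to characterize exactly the unbalanced cores for which truncation is optimal, in particular when $d=2$.
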